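\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\FN}{\mathcal{F}_N}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\title{REM universality and the capacity of linear random energy}
\author{Claude}
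\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We evaluate the energy $H_n(h,\sigma)=\sum_{i=1}^nh_i(\sigma_i-x_i)$ on $N$ independent configurations, and allow the field $h$ to depend on the sample. Some field makes all the energies negative exactly when $x$ lies outside the convex hull of the sample. We prove that, as $n\to\infty$, this stops being possible at $N=(1+o(1))n/\delta$, where $\delta=\min_h\E(g+H_n(h,\sigma))_+^2$ and $g$ is a standard Gaussian. The result holds for i.i.d.\ $\pm1$ spins when $x$ stays away from the faces of the cube, and for every log-concave density when $x$ is any interior point of the support. The threshold may be linear in $n$, exponential, or larger. If the energy conjugate to $x$ has diverging variance under the tilted law, and is non-lattice in the spin case, the exponential level density of the Random Energy Model turns the threshold into $n/(eq)$, where $q$ is the half-space depth of $x$. It follows that the convex hull of $N\geq e^{cn}$ samples from any log-concave density agrees with the floating body $\{q\geq n/(eN)\}$ up to a vanishing fraction of its volume.
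\end{abstract}
\maketitle

\section{Introduction}
For each $n$, let $\mu=\mu_n$ be a probability measure on $\R^n$ and let $x\in\R^n$ be a point, which also depends on $n$. Let $\sigma,\sigma^1,\sigma^2,\dots$ be independent configurations with law $\mu$. A field $h\in\R^n$ gives $\sigma$ the energy
\begin{equation}
H_n(h,\sigma):=\sum_{i=1}^nh_i(\sigma_i-x_i).
\end{equation}

When the field is independent of the sample, the largest sampled energies behave as in the Random Energy Model (REM). Ben Arous, Gayrard and Kuptsov \cite{BGK} proved this for $e^{o(\sqrt n)}$ spin configurations. Concetti and Franchini \cite{CF,CF2} reached exponentially many configurations by using a field-dependent centering. Their main step, based on the sharp large deviations of Bovier and Mayer \cite{BM}, is that the mean density of levels is locally exponential.

We study the top of the sampled spectrum for all fields at once. How large must the sample be before \emph{no} field keeps all its energies negative? With $\PN:=\conv\{\sigma^1,\dots,\sigma^N\}$, this \emph{capacity} is
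\begin{equation}
T_n:=\min\Big\{N:\ \max_{k\leq N}H_n(h,\sigma^k)\geq0\ \text{ for all }h\in\R^n\Big\}=\min\{N:\ x\in\PN\}.
\end{equation}

If $\mu$ has a density and is symmetric about $x$, then $T_n\sim2n$ by the theorems of Wendel \cite{Wen} and Cover \cite{Cov}. F\"uredi \cite{Fur} proved the same at the center of the discrete cube. This is the zero-margin case of Gardner's perceptron problem \cite{Gar,ST}. For Gaussian data with a bounded signal, the threshold follows from conic geometry \cite{ALMT,CS}. Several universality theorems extend Gaussian formulas of this kind to other data, for sample sizes proportional to $n$ \cite{OT,MS}.

At most points $x$, however, the capacity is exponentially large. Its exponential rate underlies the theorem of Dyer, F\"uredi and McDiarmid \cite{DFM} on the volume of random $\pm1$ polytopes, and later work on log-concave measures \cite{BGP,Paf}. The natural scale is set by the half-space depth
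\begin{equation}
q_n=q_n(x):=\inf_{h\neq0}\Pb\big(H_n(h,\sigma)\geq0\big).
\end{equation}
Hayakawa, Lyons and Oberhauser \cite{HLO} showed that, for every law, the median of $T_n$ lies between $1/(2q_n)$ and $(3n+1)/q_n$. These bounds differ by a factor of order $n$. We determine $T_n$ up to a factor $1+o(1)$ under the following assumption.

\begin{assu}\label{assu:main}
One of the following holds for all $n$.
\begin{itemize}
\item[(S)] The coordinates $\sigma_i\in\{-1,1\}$ are i.i.d.\ with a fixed mean $m\in(-1,1)$, and $\sup_n\max_i|x_i|<1$.
\item[(L)] The measure $\mu_n$ has a log-concave density, and $x$ lies in the interior of its support.
\end{itemize}
\end{assu}

Let $g$ be a standard Gaussian variable independent of $\sigma$, and set
\begin{equation}
\delta_n:=\min_{h\in\R^n}\E\big(g+H_n(h,\sigma)\big)_+^2 .
\end{equation}

\begin{thm}[Capacity formula]\label{thm:cap}
Under Assumption \ref{assu:main}, $\delta_nT_n/n\to1$ in probability.
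\end{thm}

\begin{remark}
The sequence in (L) is arbitrary, so the convergence is uniform over all log-concave densities and all interior points. No lower bound on $\delta_n$ is required. At the barycenter, Jensen's inequality gives $\delta_n=1/2$, and we recover the threshold $2n$ without symmetry. For Gaussian data, $\delta_n$ reduces to a scalar minimum of the type found in \cite{CS}.
\end{remark}

To evaluate $\delta_n$ we tilt the measure. There are unique $\lambda\in\R^n$ and $I_n\geq0$ for which
\begin{equation}
\tilde\mu(d\sigma):=e^{H_n(\lambda,\sigma)+I_n}\mu(d\sigma)
\end{equation}
is a probability measure with mean $x$. Indeed, $\lambda\mapsto\E e^{H_n(\lambda,\sigma)}$ is strictly convex, lower semicontinuous and coercive. It is finite on an open set, because log-concave probability densities have exponential tails. We take its minimizer. Let $s_n^2$ be the variance of $H_n(\lambda,\sigma)$ under $\tilde\mu$. In case (S),
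\[
\lambda_i=\operatorname{artanh}x_i-\operatorname{artanh}m,\qquad s_n^2=\sum_{i=1}^n\lambda_i^2(1-x_i^2).
\]

\begin{thm}[The REM constant]\label{thm:rem}
Let Assumption \ref{assu:main} hold and let $s_n\to\infty$. In case (S), assume also the non-lattice condition
\begin{equation}\label{eq:nonlattice}
\frac1{\log s_n}\inf_{t\in[a,b]}\sum_{i=1}^n\sin^2(t\lambda_i)\to\infty\qquad\text{for all }0<a<b.
\end{equation}
Then $\delta_n/q_n\to e$, and therefore
\begin{equation}
\frac{q_nT_n}{n}\to\frac1e\qquad\text{in probability.}
\end{equation}
In case (S), moreover, $q_n\sim e^{-I_n}/(\sqrt{2\pi}\,s_n)$.
\end{thm}

In the model of \cite{CF}, this gives the sample size at which the Gibbs magnetizations become a mixture of sampled configurations.

\begin{cor}
Let the spins be as in \textup{(S)}. Let $h_1,h_2,\dots$ be bounded i.i.d.\ fields, independent of the sample, whose law is not carried by any lattice $r\mathbb Z$. Fix $\beta>0$, put $x_i=\tanh(\beta h_i+\operatorname{artanh}m)$, and let $M_n(\beta)=\log\int e^{\beta\sum_ih_i(\sigma_i-m)}d\mu$. For almost every sequence of fields, in probability,
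\begin{equation}
T_n\sim\frac ne\,\beta\sqrt{2\pi M_n''(\beta)}\;e^{\beta M_n'(\beta)-M_n(\beta)}.
\end{equation}
\end{cor}
\begin{proof}
Here $\lambda=\beta h$, $I_n=\beta M_n'-M_n$, and $s_n^2=\beta^2M_n''$ is of order $n$. By the strong law and equicontinuity, $n^{-1}\sum_i\sin^2(t\beta h_i)$ converges locally uniformly to $\E\sin^2(t\beta h_1)$. This is positive for $t>0$, so \eqref{eq:nonlattice} holds.
\end{proof}

Our last result identifies the whole polytope. Define the floating body
\begin{equation}
\FN:=\Big\{x\in\R^n:\ q_n(x)\geq\frac{n}{eN}\Big\}.
\end{equation}

\begin{thm}[Shape of the random polytope]\label{thm:shape}
Fix $\gamma>0$. For any log-concave densities $\mu_n$ and any $N=N_n\geq e^{\gamma n}$,
\begin{equation}
\frac{\E\vol(\PN\,\triangle\,\FN)}{\vol(\FN)}\to0.
\end{equation}
\end{thm}

\begin{remark}
This covers the uniform measure on every convex body. B\'ar\'any and Larman \cite{BL} compared random polytopes with floating bodies in fixed dimension, up to constants that depend on the dimension. The precise high-dimensional volume asymptotics that we know of concern rotationally invariant laws, as in \cite{BKT}. We do not prove Theorem \ref{thm:shape} for spins, since a typical point of the cube has coordinates too close to $\pm1$ for (S).
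\end{remark}

\subsection{Sketch of the proof}
Add an independent Gaussian $g_k$ to each energy, and consider
\[
f(N):=\E\inf_h\sum_{k\leq N}\big(g_k+H_n(h,\sigma^k)\big)_+^2 .
\]
The infimum vanishes when $x\notin\PN$. In the language of \cite{ALMT}, $f(N)$ is the mean statistical dimension of the cone of nonnegative dependencies among the vectors $\sigma^k-x$.

Above the threshold, Gaussian integration by parts shows that about $f(N)+n$ terms are positive at the optimum. A cavity computation shows that the same number is close to $Nf'(N)$. Hence
\[
Nf'(N)\simeq f(N)+n.
\]
Since $f(N)/N$ approaches $\delta_n$ for large $N$, this gives $f(N)\simeq(N\delta_n-n)_+$. The cavity step follows M\'ezard \cite{Mez} and the leave-one-out analysis of El Karoui \cite{EK}. Because the equation closes, we never remove a coordinate or compare with Gaussian data. This is why dependent coordinates cause no difficulty.

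We then pass from approximate to exact feasibility. Above the threshold we use fresh samples and the small-ball method \cite{Men}. Below it we show that every dependency is spread over many configurations, by a weighted version of the net argument for compressible vectors \cite{LPRT}.

Although $N$ may be exponential, the computation only involves the $O(n)$ configurations near the level $H_n(\lambda,\sigma)=0$. There we prove a marked version of the exponential limit of \cite{CF}. The constant in Theorem \ref{thm:rem} then comes from
\[
\min_{a>0}\int_\R\E(g+ay)_+^2\,e^{-y}dy=\min_{a>0}2a^2e^{1/(2a^2)}=e.
\]

\subsection{Organization of the paper}
Section \ref{sec:2} states the local estimates on the spectrum, and deduces Theorems \ref{thm:rem} and \ref{thm:shape} from them and from Theorem \ref{thm:cap}. Section \ref{sec:3} contains the cavity analysis. Section \ref{sec:4} proves the local estimates and Theorem \ref{thm:cap}.

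\subsection{Main notation}
We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\|\cdot\|$ for the operator norm. We usually drop the index $n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one. We pass to subsequences without changing notation. In particular, we always assume that $s$ is either bounded or tends to infinity.

Marginals and convolutions of log-concave densities are log-concave. We use the following facts about a log-concave vector $X\in\R^n$, $n\geq2$, with mean zero and identity covariance. All their constants are absolute.
\begin{itemize}
\item[(F1)] The density $\chi$ of any two-dimensional orthogonal projection of $X$ satisfies $c\ind{|v|\leq c}\leq\chi(v)\leq Ce^{-c|v|}$. Every half-space containing the origin has probability at least $1/e$. See \cite{LV,KS}.
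\item[(F2)] $\Var F(X)\leq C\log n\;\E|\nabla F(X)|^2$ for locally Lipschitz $F$ \cite{Kla}.
\item[(F3)] The density of $X$ is at most $C^n$ \cite{KL}.
\item[(F4)] $\Pb(|X|\geq Ct)\leq e^{-t}$ for $t\geq\sqrt n$ \cite{Pao}.
\item[(F5)] Take $M\leq e^{\sqrt n}$ independent copies $X_j$ and $k\leq M$. With probability at least $1-e^{-c\sqrt n}$, all unit vectors $r$ with at most $k$ nonzero entries satisfy $|\sum_jr_jX_j|\leq C(\sqrt n+\sqrt k\log(2M/k))$ \cite{ALPT}.
\end{itemize}
Fact (F5) also holds for independent subgaussian vectors, by the usual union bound over supports and nets. Its constants then depend on the subgaussian norm.

\section{Proof of Theorems \ref{thm:rem} and \ref{thm:shape}}\label{sec:2}

\subsection{The spectrum near the critical level}
Let $\Sigma$ be the covariance of $\tilde\mu$, and put $w:=\Sigma^{-1/2}(\sigma-x)$. Choose a unit vector $\omega$ with $H_n(\lambda,\sigma)=s\,\omega\cdot w$, and define
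\begin{equation}
z:=w+s(\omega\cdot w)\omega,\qquad y:=\omega\cdot z=(1+s)\,\omega\cdot w.
\end{equation}
For $u\perp\omega$ we have $u\cdot z=u\cdot w$. Since $z$ is an invertible linear image of $\sigma-x$, we can compute $T$, $q$ and $\delta$ from the energies $h\cdot z$. We write $z_k,y_k$ for the values at $\sigma^k$. Set
\begin{equation}
p:=\frac{e^{-I}}{1+s},\qquad \K:=\frac{\mu}{p}=(1+s)\,e^{-sy/(1+s)}\,\tilde\mu ,
\end{equation}
and
\[
R(h):=\E(g+h\cdot z)_+^2,\qquad R_L(h):=\E\big[(g+h\cdot z)_+^2\ind{|y|\leq L}\big].
\]
The measure $\K$ plays the role of the kernel of \cite{CF}. The next proposition is proved in Section \ref{sec:local}.

\begin{proposition}\label{prop:local}
Under Assumption \ref{assu:main}, there are $c,C,t_0>0$ such that the following hold for large $n$.
\begin{enumerate}
\item $\K(|y|\leq t)\leq Ce^{2t}$ and $\K(y>t)\leq Ce^{-ct}$ for all $t\geq0$.
\item $\K(|y|\leq t_0,\ u\cdot z\geq c)\geq c$ for every unit vector $u$.
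\item Given $B,\e>0$, there is $L\geq t_0$ such that, for large $n$ and all $h$,
\[
R_L(h)\leq Bp\quad\Longrightarrow\quad R(h)-R_L(h)\leq\e p.
\]
\item Assume the hypotheses of Theorem \ref{thm:rem}, and let $u=u_n\perp\omega$ be unit vectors. Along a subsequence, the image of $\K$ under $(y,u\cdot z)$ converges to
\[
\D(dy,dv)=e^{-y}dy\,\varrho(dv),
\]
weakly and with bounded fourth moments on every strip $\{|y|\leq L\}$. The measure $\varrho$ is finite and charges $(0,\infty)$. In case (S), $\sqrt{2\pi}\,\varrho$ is a centered probability measure.
\end{enumerate}
In case (L), the constants in (1) and (2) are absolute.
\end{proposition}

Since $R(h)\geq\frac12\Pb(h\cdot z\geq0)$, items (1) and (2) give
\begin{equation}\label{eq:compare}
cp\leq q\leq2\delta\leq2R(\omega)\leq Cp,\qquad R_L(h)\geq cp|h|^2\quad(L\geq t_0).
\end{equation}
In particular, the minima of $R$ and $R_L$ are attained.

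\subsection{Proof of Theorem \ref{thm:rem}}
Consider fields $h=a_n\omega+b_nu$, with $u\perp\omega$ a unit vector, $b_n\geq0$ and $(a_n,b_n)\to(a,b)$. Let $\D$ be the limit in Proposition \ref{prop:local}(4). If $a>0$, integration in $y$ gives
\begin{equation}\label{eq:integrals}
\D(ay+bv>0)=W:=\int e^{bv/a}\varrho(dv),\qquad \int\E(g+ay+bv)_+^2\,d\D=2a^2e^{1/(2a^2)}W.
\end{equation}
If $a\leq0$, the second integral is infinite, and so is the first unless $a=b=0$. The factor $2a^2e^{1/(2a^2)}$ has minimum $e$, attained at $a=1/\sqrt2$.

First let $h$ minimize $R$. It is bounded by \eqref{eq:compare}. Letting the strips increase in item (4), we get $a>0$ and $\liminf\delta/p\geq eW$. On the other hand,
\[
q\leq\Pb(h\cdot z\geq0,\ |y|\leq L)+2\big(R(h)-R_L(h)\big).
\]
Items (3) and (4) give $\limsup q/p\leq W$. Thus $\liminf\delta/q\geq e$.

Next let $h$ be a unit vector with $\Pb(h\cdot z\geq0)\sim q$. Item (4) gives $a>0$ and $W\leq\liminf q/p<\infty$. Rescale $h$ so that $a=1/\sqrt2$, which leaves $W$ unchanged. Then $\limsup R_L(h)/p\leq eW$ for every $L$. By item (3), $\limsup\delta/p\leq eW$. Hence $\delta/q\to e$, and Theorem \ref{thm:cap} gives the limit of $qT/n$.

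In case (S), Jensen's inequality gives $W\geq(2\pi)^{-1/2}$, so $\liminf q/p\geq(2\pi)^{-1/2}$. Items (1) and (4) give $q/p\leq\K(y\geq0)\to(2\pi)^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:shape}}
We now regard $q,p,s,I$ as functions of $x$. Put
\[
V(t):=\vol\{q\geq e^{-t}\},\qquad t_N:=\log(eN/n),\qquad V_N:=V(t_N)=\vol(\FN).
\]
The function $q$ is an infimum of log-concave functions, so $-\log q$ is convex. It is at most $1$ at the barycenter, by (F1). Dilating about the barycenter gives
\begin{equation}\label{eq:growth}
V(t')\leq\Big(\frac{t'-1}{t-1}\Big)^nV(t)\leq e^{C(t'-t)}V(t),\qquad t_N-1\leq t\leq t',
\end{equation}
where $C$ depends on $\gamma$. We first discard the points to which Theorem \ref{thm:rem} does not apply.

\begin{lem}\label{lem:smalls}
For fixed $B,\Delta>0$, $\vol\{s\leq B,\ q\geq e^{-t_N-\Delta}\}=o(V_N)$.
\end{lem}
\begin{proof}
Write $x(\lambda)$ and $\Sigma(\lambda)$ for the mean and covariance under the tilt $\lambda$. The map $\lambda\mapsto x(\lambda)$ is injective, with derivative $\Sigma(\lambda)$.

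Suppose that $s(x(\lambda))\leq B$, and let $b:=1+n^{-1/2}$. By the exponential tails in (F1), for large $n$ the tilts $\beta\lambda$ with $\beta\in[1,b]$ all exist, and $\lambda\cdot\sigma$ has variance at most $4B^2$ under each. The derivative of $\log\det\Sigma(\beta\lambda)$ in $\beta$ is the covariance, under that tilt, of $\lambda\cdot\sigma$ with the squared norm of the standardized configuration. By (F2), its absolute value is at most $CB\sqrt{n\log n}$.

The injective map $x(\lambda)\mapsto x(b\lambda)$ therefore has Jacobian
\[
b^n\,\frac{\det\Sigma(b\lambda)}{\det\Sigma(\lambda)}\geq e^{\sqrt n/2}
\]
on the set in question. Along the path, $dI/d\beta=\beta\Var(\lambda\cdot\sigma)$, so $I$ increases by $o(1)$. At the image point $s\leq4B$. By \eqref{eq:compare}, $q$ decreases by at most a factor depending on $B$. The image thus has volume $O(V_N)$, by \eqref{eq:growth}.
\end{proof}

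\begin{lem}\label{lem:tail}
There is a constant $\Delta_0$ such that $\E\vol(\PN\cap\{q<e^{-t_N-\Delta_0}\})=o(V_N)$.
\end{lem}
\begin{proof}
Let $\PN^*$ be the set of convex combinations $\sum_ka_k\sigma^k$ with
\[
\sum_ka_k^2\leq\frac3n,\qquad\max_ka_k\leq\frac{2\log n}n.
\]
The barycentric coordinates of a uniform point of an $n$-simplex are normalized i.i.d.\ exponentials, so they satisfy both bounds w.h.p. Triangulating $\PN$ with its vertices, we obtain the deterministic estimate
\begin{equation}\label{eq:spreadvol}
\vol(\PN\setminus\PN^*)\leq o(1)\vol(\PN^*).
\end{equation}

Fix $x$ with $q(x)=e^{-t_N-\Delta}$, so that $Np\leq Cne^{-\Delta}$. If $x\in\PN^*$, then $\sum_ka_ky_k=0$. The Cauchy--Schwarz inequality gives $\sum_k(1+y_k)_+^2\geq n/3$. This sum has mean and variance at most $CNp$, by Proposition \ref{prop:local}(1). For a suitable $\Delta_0$, Chebyshev's inequality yields
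\[
\Pb(x\in\PN^*)\leq C/n\qquad(\Delta\geq\Delta_0).
\]
If $x\in\PN^*$, we also have $\sum_k(b+y_k)_+\geq bn/(2\log n)$ for every $b>0$. Item (1) gives $\int(e^{c(b+y)_+}-1)\,d\K\leq Ce^{3b}$ for a small $c$. With $b=\Delta/6$, the exponential Markov inequality yields
\[
\Pb(x\in\PN^*)\leq\exp\Big(Cne^{-\Delta/2}-\frac{c\Delta n}{\log n}\Big)\leq e^{-c'\Delta n/\log n}\qquad(\Delta\geq4\log\log n).
\]
By \eqref{eq:growth}, the points with $\Delta\leq j$ have volume at most $e^{Cj}V_N$. Integrating the two bounds proves the claim for $\PN^*$, and also shows $\E\vol(\PN^*)=O(V_N)$. Now use \eqref{eq:spreadvol}.
\end{proof}

Fix $\e\in(0,1)$. Theorems \ref{thm:cap} and \ref{thm:rem} hold for arbitrary sequences of points. Hence there is $B$ such that $\Pb(x\in\PN\triangle\FN)\to0$ uniformly over the interior points with $s>B$ and $|\log(1/q)-t_N|>\e$. Those with $q\geq e^{-t_N-\Delta_0}$ have volume $O(V_N)$, so they contribute $o(V_N)$.

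The layer $|\log(1/q)-t_N|\leq\e$ has volume at most $C\e V_N$, by \eqref{eq:growth}. Lemmas \ref{lem:smalls} and \ref{lem:tail} cover all remaining points. Letting $\e\to0$ finishes the proof. \qed

\section{Cavity analysis for linearly many configurations}\label{sec:3}
In this section $z,z_1,z_2,\dots$ are arbitrary i.i.d.\ vectors in $\R^n$ satisfying the following conditions. They need not be centered. Let $Z$ be the matrix with rows $z_1,\dots,z_N$.

\begin{assu}\label{assu:lin}
We have $\E zz^\top=\mathrm{Id}$, and:
\begin{enumerate}
\item $\E(u\cdot z)^4\leq C$ and $\E(u\cdot z)_+\geq c$ for all unit vectors $u$;
\item $\sup_{\|M\|\leq1}\Var(z^\top Mz)=o(n^2)$;
\item for each $a>0$ there is $C_a$ such that $\|Z\|\leq C_a\sqrt n$ w.h.p.\ when $N\leq an$.
\end{enumerate}
\end{assu}

Let $g_1,g_2,\dots$ be independent standard Gaussians, and again put $R(h)=\E(g+h\cdot z)_+^2$. Condition (1) implies
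\begin{equation}\label{eq:basic}
\Pb(h\cdot z\geq0)\geq c,\qquad R(h)\geq c(1+|h|^2)\qquad\text{for all }h.
\end{equation}

\begin{proposition}\label{prop:lin}
Let Assumption \ref{assu:lin} hold, and suppose that $\min R\to d$. Fix $\alpha>1$ and $N=\lfloor\alpha n/d\rfloor$. Along a subsequence:
\begin{enumerate}
\item $0\in\conv\{z_1,\dots,z_N\}$ w.h.p.;
\item there is a function $\hat h$ of $(g_k,z_k)_{k\leq N}$ with
\[
\limsup\frac1n\E\sum_{k\leq N}(g_k+\hat h\cdot z_k)_+^2\leq2(\alpha-1),\qquad\limsup\Big(\E\sqrt{R(\hat h)}\Big)^2\leq\frac{2\alpha d}{\alpha-1}.
\]
\end{enumerate}
\end{proposition}

The bounds in (2) do not involve the constants of Assumption \ref{assu:lin}. This will allow us to remove a truncation in Section \ref{sec:4}.

\subsection{The regularized problem}
Fix $\eta>0$, and let $N/n$ range over a compact subset of $(0,\infty)$. Constants in this subsection and the next may depend on $\eta$ and on this set. Let $\hat h$ minimize
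\[
\Psi(h):=\sum_{k\leq N}(g_k+h\cdot z_k)_+^2+\eta n|h|^2,
\]
and put $D=D_\eta:=\Psi(\hat h)$ and $f=f_\eta(N):=\E D$. Define
\begin{gather*}
\ell_k:=g_k+\hat h\cdot z_k,\qquad r_k:=(\ell_k)_+,\qquad S:=\{k:r_k>0\},\\
G:=\Big(\sum_{k\in S}z_kz_k^\top+\eta n\,\mathrm{Id}\Big)^{-1},\qquad\tau:=\tr G\leq\frac1\eta,\qquad\theta:=\frac1{1+\tau}.
\end{gather*}
Stationarity, and comparison with $h=0$, give
\begin{equation}\label{eq:stat}
\sum_kr_kz_k=-\eta n\hat h,\qquad D=|r|^2+\eta n|\hat h|^2=\sum_kg_kr_k,\qquad D\leq\sum_kg_k^2.
\end{equation}
Adding or removing one index of $S$ changes $\tr G$ by at most $1/(\eta n)$.

\begin{lem}\label{lem:stein}
We have $\Pb(|\ell_k|\leq\e)\leq\e(1+1/\eta)$ for $\e>0$, and
\begin{equation}\label{eq:stein}
\E|S|=f+n-\eta n\E\tau.
\end{equation}
\end{lem}
\begin{proof}
Change $g_k$ to $g_k'$, and mark the new optimum with primes. The objective without its $k$th term is strongly convex, so $\eta n|\hat h'-\hat h|\leq|z_k|\,|r_k'-r_k|$. Consequently
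\[
|g_k'-g_k|\leq\Big(1+\frac{|z_k|^2}{\eta n}\Big)|\ell_k'-\ell_k|.
\]
The first claim follows, because the Gaussian density is at most $1/2$ and $\E|z_k|^2=n$.

The map $(g_k)\mapsto r$ is continuous and piecewise linear. Almost surely no $\ell_k$ vanishes, and then locally $r_S=(\mathrm{Id}-Z_SGZ_S^\top)g_S$. The divergence is $|S|-n+\eta n\tau$. Gaussian integration by parts in $D=\sum_kg_kr_k$ gives \eqref{eq:stein}.
\end{proof}

\subsection{Adding one configuration}
A superscript $0$ refers to the system made of the first $N-1$ configurations. Put $\rho:=(g_N+\hat h^0\cdot z_N)_+$. Optimality and strong convexity give
\begin{equation}\label{eq:apriori}
r_N^2+\eta n|\hat h-\hat h^0|^2\leq D-D^0\leq\rho^2.
\end{equation}
If either $r_N$ or $\rho$ vanishes, the two minimizers coincide. Thus $r_N>0$ exactly when $\rho>0$. By \eqref{eq:stat} and Assumption \ref{assu:lin}(1), $\E\rho^4\leq C$. The Efron--Stein inequality then gives
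\begin{equation}\label{eq:var}
\Var D\leq Cn.
\end{equation}

\begin{lem}\label{lem:cavity}
The variables $\theta-\theta^0$, $r_N-\theta^0\rho$ and $D-D^0-\theta^0\rho^2$ tend to zero in probability.
\end{lem}
\begin{proof}
If $j<N$ belongs to $S\triangle S^0$, then $|\ell_j^0|\leq\e$ or $|z_j\cdot(\hat h-\hat h^0)|>\e$. The mean number of indices of the first kind is at most $C\e n$. By \eqref{eq:apriori}, there are at most $\|Z\|^2\rho^2/(\eta n\e^2)$ of the second kind, and this is bounded in probability. Hence $|S\triangle S^0|/n\to0$ in probability, which proves the first claim.

For the other two, set
\[
\vartheta:=\frac1{1+z_N^\top G^0z_N},\qquad u:=-\vartheta\rho\,G^0z_N,\qquad t_j:=z_j\cdot u,\qquad\Xi:=\sum_{j<N}t_j^2\ind{|\ell_j^0|\leq|t_j|}.
\]
Since $\|G^0\|\leq1/(\eta n)$, Assumption \ref{assu:lin}(2) gives $\vartheta-\theta^0\to0$ in probability.

We claim that $\Xi\to0$ in probability. We have $|t_j|\leq\rho|z_j^\top G^0z_N|$, and w.h.p.\ $|G^0z_j|^2\leq C/n$ for all $j<N$. On this event, averaging over $z_N$ gives
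\[
\E_{z_N}\sum_{j<N}(z_j^\top G^0z_N)^4\leq\frac Cn,\qquad\E_{z_N}\sum_{j:\,|\ell_j^0|\leq\e}(z_j^\top G^0z_N)^2\leq\frac Cn\#\{j:|\ell_j^0|\leq\e\}.
\]
The first bound shows that $\max_j|t_j|\to0$ in probability. The right side of the second has mean at most $C\e$. Since $\e$ is arbitrary, the claim follows.

At $\hat h^0+u$, the $N$th residual equals $\vartheta\rho$. For $j<N$, the residual is
\[
(\ell_j^0+t_j)_+=r_j^0+t_j\ind{j\in S^0}+\epsilon_j,\qquad|\epsilon_j|\leq|t_j|\ind{|\ell_j^0|\leq|t_j|}.
\]
Using stationarity of $\hat h^0$ and $(G^0)^{-1}u=-\vartheta\rho z_N$, we find
\[
\nabla\Psi(\hat h^0+u)=2\sum_{j<N}\epsilon_jz_j,\qquad\Psi(\hat h^0+u)=D^0+\vartheta\rho^2+O(\Xi).
\]
Strong convexity now gives
\[
|\hat h-\hat h^0-u|\leq\frac{\|Z\|\sqrt\Xi}{\eta n},\qquad0\leq\Psi(\hat h^0+u)-D\leq\frac{\|Z\|^2\,\Xi}{\eta n}.
\]
Since $|z_N|\leq\|Z\|\leq C\sqrt n$ w.h.p., both remaining claims follow.
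\end{proof}

\subsection{The limiting equation}
By \eqref{eq:apriori} and $\E\rho^4\leq C$, we may take expectations in Lemma \ref{lem:cavity}. Exchangeability and Gaussian integration by parts in $g_N$ give
\begin{equation}\label{eq:Dtheta}
\E\frac D\theta=N\,\E\frac{g_Nr_N}{\theta}=N\,\E[g_N\rho]+o(n)=N\,\Pb(\rho>0)+o(n)=\E|S|+o(n).
\end{equation}
Together with \eqref{eq:stein} and \eqref{eq:var}, this yields
\begin{equation}\label{eq:tau}
f\,\E\tau\leq n+o(n).
\end{equation}
In the same way,
\begin{equation}\label{eq:incr}
N\big(f(N)-f(N-1)\big)=N\,\E\big[\theta^0R(\hat h^0)\big]+o(n)=\E\frac{|r|^2}\theta+o(n).
\end{equation}
We have $|r|^2=D-\eta n|\hat h|^2$. Testing the problem with parameter $\eta/2$ at $\hat h$ shows that $\eta n|\hat h|^2\leq2(D_\eta-D_{\eta/2})$. Therefore \eqref{eq:stein}, \eqref{eq:var} and \eqref{eq:Dtheta} give
\begin{equation}\label{eq:ode}
N\big(f(N)-f(N-1)\big)=f+n-\mathcal E+o(n),\qquad0\leq\mathcal E\leq\big(\eta n+2f_\eta-2f_{\eta/2}\big)(1+\E\tau).
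\end{equation}
The sequence $N$ was arbitrary, so the errors are uniform for $N/n$ in compact subsets of $(0,\infty)$.

The functions $a\mapsto f_\eta(\lfloor an\rfloor)/n$ are nondecreasing and bounded by $a$. By Helly's theorem, along a subsequence they converge pointwise to functions $\varphi_\eta$, for all $\eta=2^{-j}$. Let $\varphi$ be the decreasing limit of $\varphi_\eta$ as $\eta\downarrow0$.

\begin{lem}\label{lem:phi}
We have $\varphi(a)=(da-1)_+$ for all $a>0$.
\end{lem}
\begin{proof}
Sum \eqref{eq:ode}, divided by $N$, over $a_1n<N\leq a_2n$. Let $n\to\infty$ and then $\eta\to0$. This gives
\[
0\leq\varphi(a_2)-\varphi(a_1)\leq\int_{a_1}^{a_2}\frac{\varphi(a)+1}a\,da,
\]
so $\varphi$ is continuous. If $\varphi(a_1)>0$, then \eqref{eq:tau} gives $\E\tau\leq1/\varphi(a_1)+o(1)$ on this range. Since $\varphi_\eta-\varphi_{\eta/2}\to0$ boundedly, the term $\mathcal E$ disappears and the upper bound is an equality. Thus $(\varphi(a)+1)/a$ is constant on $\{\varphi>0\}$.

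This set is not empty, because $f+n\geq\E|S|=N\Pb(\rho>0)\geq cN$ by \eqref{eq:basic}, with $c$ independent of $\eta$. Hence $\varphi(a)=(\kappa a-1)_+$ for some $\kappa>0$.

The minimizer of $R$ is bounded, by \eqref{eq:basic}. Testing $\Psi$ there gives $\varphi(a)\leq da$, so $\kappa\leq d$. For the converse, apply \eqref{eq:incr} and \eqref{eq:ode} with $N+1$ configurations. They give $\E[\theta R(\hat h)]\leq(f+n)/N+o(1)$. For $N=\lfloor an\rfloor$ and $a>1/\kappa$, Cauchy--Schwarz and \eqref{eq:tau} then yield
\begin{equation}\label{eq:risk}
d\leq\limsup\Big(\E\sqrt{R(\hat h)}\Big)^2\leq\limsup\,\E\big[\theta R(\hat h)\big]\,\E\frac1\theta\leq\frac{(\varphi_\eta(a)+1)^2}{a\,\varphi_\eta(a)}.
\end{equation}
As $\eta\to0$ the right side tends to $\kappa^2a/(\kappa a-1)$. Letting $a\to\infty$ gives $d\leq\kappa$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lin}}
Item (2) follows from Lemma \ref{lem:phi} and \eqref{eq:risk}, with $a=\alpha/d$ and $\eta$ small.

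For item (1), choose $1/d<a_1<\alpha/d$, and solve the regularized problem on the first $N_1=\lfloor a_1n\rfloor$ configurations. The symbols $Z,r,S,\tau$ now refer to this problem. Fix $0<\eta\leq\e$. Constants below do not depend on $\eta$ or $\e$. By \eqref{eq:tau} and Lemma \ref{lem:phi}, $\limsup\E\tau\leq C$. Set
\[
S_\e:=\{k:r_k>\e\},\qquad A:=\Big(\sum_{k\in S_\e}z_kz_k^\top+\e n\,\mathrm{Id}\Big)^{-1}.
\]
Lemma \ref{lem:cavity} and the bound on the Gaussian density give
\[
\Pb(0<r_{N_1}\leq\e)\leq\Pb(0<\theta^0\rho\leq2\e)+o(1)\leq C\e+o(1).
\]
Since $\tr A\leq\tau+|S\setminus S_\e|/(\e n)$, it follows that $\limsup\E\tr A\leq C$.

Condition on the first block, on the event that $\|Z\|\leq C\sqrt n$ and $\sum_kg_k^2\leq Cn$. This event holds w.h.p. Let
\[
U:=\{u:\ |u|\leq1,\ u\cdot z_k\leq0\text{ for all }k\leq N_1\}.
\]
For $u\in U$, \eqref{eq:stat} gives
\begin{equation}\label{eq:l1}
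\e\sum_{k\in S_\e}|u\cdot z_k|\leq\eta n\,u\cdot\hat h\leq C\sqrt\eta\,n.
\end{equation}

Let $v:=\sum_{N_1<l\leq N}\pm z_l$, with independent fair signs, and put $b_k:=z_k^\top Av$. Then
\[
u\cdot v=\sum_{k\in S_\e}(u\cdot z_k)b_k+\e n\,u\cdot Av.
\]
We have $\E|\e nAv|^2\leq C\e n^2\tr A$. For $k\in S_\e$ we have $|Az_k|^2\leq1/(\e n)$, so $\E b_k^4\leq C/\e^2$. Split the sum according to whether $|b_k|\leq\eta^{-1/4}$. The first part is at most $C\eta^{1/4}n/\e$, by \eqref{eq:l1}. The second is at most $\eta^{1/4}\|Z\|(\sum_kb_k^4)^{1/2}$. Hence
\[
\E\sup_{u\in U}|u\cdot v|\leq Cn\big(\sqrt{\e\tr A}+\eta^{1/4}/\e\big).
\]
By symmetrization and the contraction inequality \cite[Theorem 4.12]{LT}, the same bound, with a larger constant, holds for
\[
\E\sup_{u\in U}\Big|\sum_{N_1<l\leq N}\big((u\cdot z_l)_+-\E(u\cdot z)_+\big)\Big|.
\]

If $0\notin\conv\{z_1,\dots,z_N\}$, some unit vector $u\in U$ has $(u\cdot z_l)_+=0$ for all $l$. The last supremum is then at least $cn$, by Assumption \ref{assu:lin}(1). Markov's inequality gives
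\[
\limsup\Pb\big(0\notin\conv\{z_1,\dots,z_N\}\big)\leq C\big(\sqrt\e+\eta^{1/4}/\e\big).
\]
Let $\eta\to0$ and then $\e\to0$. \qed

\section{Proof of Theorem \ref{thm:cap}}\label{sec:4}
We return to the notation of Section \ref{sec:2}.

\subsection{The local estimates}\label{sec:local}
We prove Proposition \ref{prop:local} together with two further properties.

\begin{lem}\label{lem:more}
Under Assumption \ref{assu:main}:
\begin{enumerate}
\item[(a)] For fixed $L\geq t_0$, the law of $z$ given $|y|\leq L$ satisfies Assumption \ref{assu:lin} after a linear change of variables.
\item[(b)] There are a linear map $\Pi:\R^n\to\R^{n'}$, with $n/2\leq n'\leq n$, and probability measures $\pi_t$ such that
\[
\K(|y|\leq t,\ \Pi z\in\cdot\,)\leq Ce^{2t}\pi_t\qquad(t\geq1).
\]
In case (S), $\pi_t$ has independent, centered, uniformly bounded coordinates of variance one. In case (L), it is log-concave, with mean of norm at most $C$ and covariance between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$.
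\end{enumerate}
\end{lem}

For (a), note that items (1) and (2) of Proposition \ref{prop:local} bound the conditional mean of $(u\cdot z)_+$ from below. Once conditional fourth moments are bounded, the second moment matrix and its inverse are bounded too. It therefore suffices to check the fourth moments and conditions (2) and (3) of Assumption \ref{assu:lin} for $z$ itself.

\begin{proof}[Proof of Proposition \ref{prop:local} and Lemma \ref{lem:more} in case (L)]
For a unit vector $u\perp\omega$, let $\chi$ be the density of $(\omega\cdot w,u\cdot w)$ under $\tilde\mu$. Under $\K$, the pair $(y,u\cdot z)$ has density
\begin{equation}\label{eq:density}
e^{-sy/(1+s)}\,\chi\Big(\frac y{1+s},v\Big).
\end{equation}
By (F1), this is at least $c$ on a fixed disc about the origin, and at most $C\exp(-\frac{sy+c|y|}{1+s}-c|v|)$ everywhere. This proves items (1) and (2), with $t_0=1$, and bounds the fourth moments on strips.

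For item (3), the $y$-marginal of $\E_g(g+h\cdot z)_+^2\,d\K$ has a log-concave density $\phi$. By item (2), $\phi(y_0)\geq c_0$ at some $y_0\in[-1,1]$, with $c_0$ absolute. Suppose that $\int_{-L}^L\phi\leq B$ and $L\geq L_0:=1+2B/c_0$. Each of the intervals $\pm[1,L_0]$ then contains a point where $\phi\leq c_0/2$. Log-concavity gives
\[
\phi(y)\leq c_0\,2^{-(|y|-L_0)/(L_0+1)}\qquad(|y|\geq L_0),
\]
and item (3) follows by taking $L$ large.

For item (4), use (F1) and compactness of log-concave functions. Along a subsequence, $\chi$ converges to a log-concave density $\chi_\infty$, locally uniformly off the boundary of its support. The origin is an interior point of that support, so the line $\{0\}\times\R$ meets the boundary in at most two points. Dominated convergence in \eqref{eq:density} proves the claim, with $\varrho(dv)=\chi_\infty(0,v)\,dv$.

The law of $z$ given $|y|\leq L$ is log-concave, with bounded mean and covariance. Thus (F2) gives $\Var(z^\top Mz)\leq Cn\log n$ for $\|M\|\leq1$, and (F5) gives the bound on $\|Z\|$. This proves (a).

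For (b), let $\Pi$ be the projection onto $\omega^\perp$, and let $\pi_t$ be the law of $\Pi z$ under $\tilde\mu(\,\cdot\mid|y|\leq t)$. By (F1), $\tilde\mu(|y|\leq t)$ is comparable to $\min\{1,t/(1+s)\}$, which gives the domination. Also by (F1), every unit linear form has density at most $Ce^{-c|v|}$ under $\pi_t$. This gives the bounds on the mean and covariance.
\end{proof}

\begin{proof}[Proof in case (S)]
Under $\tilde\mu$, the $w_i$ are independent, centered, uniformly bounded, and of variance one. Moreover $|\lambda_i|\leq C$, $s|\omega_i|\leq C$ and $s\leq C\sqrt n$. Every unit linear form in $w$ is centered, with variance one and bounded fourth moment. Hence
\begin{equation}\label{eq:PZ}
\tilde\mu(u\cdot w\geq c)\geq c\qquad(|u|=1).
\end{equation}

\emph{Upper bounds.} Partition the coordinates into $J_1$ and $J_2$, with $|J_1|\geq n/2$. If $s\to\infty$, we can also arrange that $\sum_{i\in J_l}\omega_i^2\geq1/3$ for $l=1,2$. The Berry--Esseen theorem then gives
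\[
\tilde\mu\big(y\in[j,j+1]\ \big|\ w_{J_l}\big)\leq\frac C{1+s}\qquad(j\in\mathbb Z,\ l=1,2).
\]
If $s$ is bounded, this inequality is trivial. It proves (b), with $\Pi z=w_{J_1}$, and the first half of item (1). Splitting $u\cdot w$ between $J_1$ and $J_2$, Hoeffding's inequality also gives
\begin{equation}\label{eq:subg}
\K\big(y\in[j,j+1],\ |u\cdot w|\geq t\big)\leq Ce^{-js/(1+s)}e^{-ct^2}\qquad(|u|=1,\ t\geq0).
\end{equation}

On $\{|y|\leq L\}$ we have $|z-w|\leq L$. So the conditional law of $z$ is subgaussian, which bounds its fourth moments and $\|Z\|$. For $\|M\|\leq1$ we also have $z^\top Mz=w^\top Mw+O(\sqrt n)$ on this strip. The variance of $w^\top Mw$ under $\tilde\mu$ is $O(n)$. Once item (2) is known, the conditional law has density $O(\sqrt n)$ with respect to $\tilde\mu$. The conditional variance is thus $O(n^{3/2})$, and (a) follows.

\emph{Bounded $s$.} The density $d\K/d\tilde\mu$ is bounded in $L^2(\tilde\mu)$. Hence $\K(|u\cdot z|\geq t)\leq Ce^{-ct^2}$ for unit $u$, which completes item (1). Item (2) follows from \eqref{eq:PZ} when $t_0$ is large. If $R_L(h)\leq Bp$, then item (2) bounds $|h|$ in terms of $B$. Item (3) then follows from Cauchy--Schwarz.

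\emph{Diverging $s$.} Let $u\perp\omega$ be unit vectors. Along a subsequence, $u\cdot w$ converges in law under $\tilde\mu$ to a centered variable $V$. For fixed $t$ and $\beta$,
\begin{equation}\label{eq:char}
\Phi(t,\beta):=\int e^{i(t\omega+\beta u)\cdot w}d\tilde\mu\longrightarrow e^{-t^2/2}\,\E e^{i\beta V}.
\end{equation}
Indeed, at most $s$ indices have $|u_i|>s^{-1/2}$, and they carry $O(1/s)$ of $|\omega|^2$. On the other indices both vectors have vanishing entries and asymptotically zero inner product, so the Lindeberg theorem applies.

We have $|\int e^{i\zeta\sigma_i}d\tilde\mu|^2=1-(1-x_i^2)\sin^2\zeta$, and $\sin^2(\zeta+\zeta')\geq\frac12\sin^2\zeta-\zeta'^2$. Therefore
\begin{equation}\label{eq:charbound}
|\Phi(t,\beta)|\leq C_\beta\exp\Big(-c\sum_i\sin^2(t\lambda_i/s)\Big).
\end{equation}
For a small constant $b_0$, this is at most $C_\beta e^{-ct^2}$ when $|t|\leq b_0(1+s)$. Let $\phi$ be continuous and integrable, with Fourier transform supported in $[-b_0,b_0]$. Fourier inversion and dominated convergence give
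\begin{equation}\label{eq:fourier}
(1+s)\int\phi(y)e^{i\beta u\cdot w}d\tilde\mu=\frac1{2\pi}\int\hat\phi\Big(\frac t{1+s}\Big)\Phi(t,\beta)\,dt\longrightarrow\frac{\E e^{i\beta V}}{\sqrt{2\pi}}\int\phi(y)\,dy.
\end{equation}
If $\phi\geq0$, L\'evy's continuity theorem extends this limit to all bounded continuous functions of $u\cdot w$.

We apply this to translates of $\psi(y):=(\sin(b_0y/4)/y)^4$ and of $y^2\psi(y)$. For a large constant $t_1$, the function $(1-y^2/t_1^2)\psi(y)$ has positive integral and is at most $C\ind{|y|\leq t_1}$. With \eqref{eq:PZ}, we obtain for every fixed $k\in\R$
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \inf_{u\perp\omega,\,|u|=1}(1+s)\,\tilde\mu\big(|y-k|\leq t_1,\ u\cdot w\geq c\big)\geq c,
\end{equation}
where $c$ does not depend on $k$. The choices $k=\pm2t_1$ prove item (2), with $t_0=3t_1$. The second half of item (1) follows from \eqref{eq:subg}.

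For item (3), write $h=a\omega+bu$ with $b\geq0$, and assume $R_L(h)\leq Bp$. Item (2) gives $|h|\leq C_B$. Let $k>t_1$ and $L\geq2k$. If $a\leq1/(2k)$, then $g+h\cdot z\geq1$ whenever $|y+k|\leq t_1$, $u\cdot w\geq0$ and $g\geq2$. By \eqref{eq:lower}, this forces $R_L(h)\geq cpe^{k/2}$, which is impossible for a large $k=k(B)$.

Hence $a>1/(2k)$. By \eqref{eq:subg}, the strips $[-j-1,-j]$ and $[j,j+1]$ contribute at most
\[
C_B\big(e^{j-c_Bj^2}+j^2e^{-j/2}\big)
\]
to $R(h)/p$, for $j\geq1$. This is summable, which proves item (3).

Finally, under \eqref{eq:nonlattice}, the bound \eqref{eq:charbound} extends \eqref{eq:fourier} to any compact Fourier support. Take $\phi(y)=\psi(y-k)e^{i\zeta y}$ for all $k,\zeta$, and apply L\'evy's theorem in the plane. Together with \eqref{eq:subg}, this proves item (4), where $\sqrt{2\pi}\,\varrho$ is the law of $V$.
\end{proof}

\subsection{Approximate feasibility}
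In this subsection and the next, $N:=\lfloor n/\delta\rfloor$. Since $\delta\leq R(0)=1/2$, \eqref{eq:compare} gives $2n\leq N\leq Cn/p$. Put
\[
D_*:=\inf_h\sum_{k\leq N}(g_k+h\cdot z_k)_+^2 .
\]
For $L\geq t_0$, call a configuration \emph{near} if $|y|\leq L$, and \emph{far} otherwise. For the conditional law of a near configuration, the constant $d$ of Proposition \ref{prop:lin} is the subsequential limit
\begin{equation}\label{eq:d}
d=\lim\frac{\min_hR_L(h)}{\mu(|y|\leq L)}.
\end{equation}

\begin{lem}\label{lem:approx}
We have $\E\sqrt{D_*}=o(\sqrt n)$.
\end{lem}
\begin{proof}
Fix $\e\in(0,1)$, and choose $B$ such that $5\e^{-3}\delta\leq Bp$. Take $L$ from Proposition \ref{prop:local}(3). Since $\min R_L\leq\delta$, w.h.p.\ the number of near configurations is at most $\lfloor(1+\e)n/d\rfloor$.

Generate the sample by first drawing the near and far labels. Then fill them from two independent i.i.d.\ lists of pairs $(g,z)$ with the conditional laws. Apply Proposition \ref{prop:lin}(2), with $\alpha=1+\e$, to the near list. The resulting $\hat h$ is independent of the labels and of the far list.

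The loss of $\hat h$ on the first $\lfloor(1+\e)n/d\rfloor$ near pairs has mean at most $3\e n$ for large $n$. By Markov's inequality, $R_L(\hat h)\leq5\e^{-3}\delta$ with probability at least $1-\e$. On this event, the conditional mean of its loss on the far configurations is
\[
N\big(R(\hat h)-R_L(\hat h)\big)\leq N\e p\leq C\e n.
\]
Hence $\limsup\Pb(D_*>\sqrt\e\,n)\leq C\sqrt\e$, and so $D_*/n\to0$ in probability. Since $\E D_*\leq N\delta\leq n$, the variables $\sqrt{D_*/n}$ are uniformly integrable.
\end{proof}

\subsection{Dependencies are spread}

\begin{lem}\label{lem:spread}
There is $c_1>0$ such that, w.h.p., every $r\in[0,\infty)^N$ with $|r|=1$ and $\sum_kr_kz_k=0$ satisfies $|r|_1\geq c_1\sqrt n$.
\end{lem}
\begin{proof}
Divide the sample into shells. Shell $0$ is $\{|y|\leq1\}$, and shell $j\geq1$ is $\{2^{j-1}<|y|\leq2^j\}$. Let $r^j$ be the restriction of $r$ to shell $j$. Since $\sum_kr_ky_k=0$, we have $\sum_kr_k|y_k|=2\sum_kr_k(y_k)_+$. For any $t>0$ it follows that
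\[
\sum_j2^j|r^j|_1\leq(1+4t)|r|_1+4\Big(\sum_ky_k^2\ind{y_k>t}\Big)^{1/2}.
\]
By Proposition \ref{prop:local}(1) and Chebyshev's inequality, the last sum is w.h.p.\ at most $Ce^{-ct}n$. Given $\e>0$, choose $t$ large and then $c_1$ small. W.h.p., every counterexample to the lemma then satisfies
\begin{equation}\label{eq:weighted}
\sum_j2^j|r^j|_1\leq\e\sqrt n.
\end{equation}

The sample can be coupled so that it is w.h.p.\ contained in a Poisson process of intensity $2N\mu\leq Cn\K$. Apply Lemma \ref{lem:more}(b) to each shell. W.h.p., the vectors $\Pi z_k$ of shell $j$ are contained, for all $j$, in independent lists
\[
\xi^j_1,\dots,\xi^j_{M_j}\ \text{ i.i.d.\ with law }\pi_{2^j},\qquad M_j:=\big\lceil Cne^{2^{j+1}}\big\rceil.
\]
Extend $r$ by zero and put $Y(r):=\sum_{j,k}r^j_k\xi^j_k$. It suffices to show that, for small $\e$, w.h.p.\ no nonnegative unit vector satisfying \eqref{eq:weighted} has $Y(r)=0$. We use two estimates.

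First, w.h.p., for all finitely supported $r$,
\begin{equation}\label{eq:upperY}
|Y(r)|\leq C\sum_j\big(\sqrt n\,|r^j|+2^j|r^j|_1\big).
\end{equation}
The means of the $\xi^j_k$ are absorbed by the $\ell^1$ term. There are $O(\log n)$ shells with $M_j\leq e^{\sqrt{n'}}$. For these, (F5) with $k=\lceil n4^{-j}\rceil$ gives the bound $C\sqrt n$ on $k$-sparse unit vectors. Cut $r^j$, in decreasing order of modulus, into blocks of size $k$. The Euclidean norms of the blocks add up to at most $|r^j|+|r^j|_1/\sqrt k$, as required. For the other shells, $\max_k|\xi_k^j|\leq C\log M_j\leq C2^j$. This is deterministic in case (S). In case (L) it fails with probability at most $1/M_j$, by (F4).

Second, for each fixed finitely supported $r$ with $|r|\geq1/2$,
\begin{equation}\label{eq:smallball}
\Pb\big(|Y(r)|\leq c\sqrt n\big)\leq e^{-cn}.
\end{equation}
In case (L), $Y(r)$ is log-concave with covariance at least $c\,\mathrm{Id}$, and (F3) applies. In case (S), its coordinates are independent. By the Paley--Zygmund inequality, each has modulus at least $c$ with probability at least $c$. A binomial tail bound gives the claim.

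Now let $r$ be a nonnegative unit vector satisfying \eqref{eq:weighted}. Round each entry of $r^j$ down to a multiple of $2^{j/2}/\sqrt n$, and call the result $\bar r$. Then
\[
|r^j-\bar r^j|^2\leq\frac{2^{j/2}}{\sqrt n}|r^j|_1\leq\e2^{-j/2}.
\]
For small $\e$, this gives $|\bar r|\geq1/2$. By \eqref{eq:upperY}, it also gives $|Y(r)-Y(\bar r)|\leq C\sqrt{\e n}$.

The integer multiples in shell $j$ add up to at most $m_j:=\e n2^{-3j/2}$. The number of possible vectors $\bar r$ is therefore at most
\[
\prod_j\Big(\frac{2eM_j}{m_j}\Big)^{m_j}\leq\exp\big(C\e\log(1/\e)\,n\big).
\]
For small $\e$, a union bound in \eqref{eq:smallball} shows that w.h.p.\ all of them satisfy $|Y(\bar r)|>c\sqrt n>C\sqrt{\e n}$. Hence $Y(r)\neq0$.
\end{proof}

\subsection{Conclusion of the proof}
Fix a small $\e>0$.

\emph{Upper bound.} Apply Proposition \ref{prop:local}(3) to the minimizer of $R_L$. By \eqref{eq:compare}, we can choose $L$ so that $\min R_L\geq(1-\e)\delta$ for large $n$. By \eqref{eq:d}, w.h.p.\ at least $(1+\e)n/d$ of the first $\lfloor(1+3\e)n/\delta\rfloor$ configurations are near. By Lemma \ref{lem:more}(a) and Proposition \ref{prop:lin}(1), the origin lies in the convex hull of their vectors $z_k$ w.h.p. Thus
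\[
\Pb\big(T\leq(1+3\e)n/\delta\big)\to1.
\]

\emph{Lower bound.} Let $N=\lfloor n/\delta\rfloor$. Choose $b$ with $\Pb(g\leq-b)=\e$, and put
\[
J:=\{k\leq N:\ g_k>-b\},\qquad c_\e:=\E[g\mid g>-b]>0.
\]
Let $\mathcal A$ be the event that the conclusion of Lemma \ref{lem:spread} holds and $0\in\conv\{z_k:k\in J\}$. It is determined by $J$ and $(z_k)$. On $\mathcal A$, choose from these data a nonnegative unit vector $r$, supported on $J$, with $\sum_kr_kz_k=0$. For every $h$,
\[
\sum_kr_kg_k=\sum_kr_k(g_k+h\cdot z_k)\leq\Big(\sum_k(g_k+h\cdot z_k)_+^2\Big)^{1/2},
\]
so $\sum_kr_kg_k\leq\sqrt{D_*}$. Conditioning on $J$ and $(z_k)$, we get
\[
\E\sqrt{D_*}\geq c_\e\,\E\big[|r|_1\mathbf 1_{\mathcal A}\big]\geq c_\e c_1\sqrt n\;\Pb(\mathcal A).
\]
Lemma \ref{lem:approx} gives $\Pb(\mathcal A)\to0$. By Lemma \ref{lem:spread}, w.h.p.\ $0\notin\conv\{z_k:k\in J\}$. The set $J$ is independent of the configurations, and w.h.p.\ it has at least $(1-2\e)n/\delta$ elements. Therefore
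\[
\Pb\big(T>(1-2\e)n/\delta\big)\to1.
\]
Since $\e$ is arbitrary, Theorem \ref{thm:cap} follows. \qed

\end{document}
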